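# Optimal network membership estimation with many communities and sparse memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with many communities, a typical node belongs to only a few of them. We determine how this affects membership estimation in the degree-corrected mixed membership model (DCMM) with $n$ nodes, $K$ communities and severe degree heterogeneity. Ke and Wang obtained an $\ell^1$-error bound that scales as $K^{3/2}\sqrt{\log n}$, provided that the signal strength is much larger than $K^3\log n$. We give a polynomial-time estimator that needs a signal strength of order only $K(K+\log n)$. Its error at each node adapts both to the degree of the node and to the decay of its membership vector. For a node of average degree in $s$ communities, the factor $K^{3/2}\sqrt{\log n}$ becomes $s\sqrt{K\log(eK/s)}+\sqrt{K\log n}$, which is never of larger order and can be smaller by a factor of $K$. For $K\ge3$ and under mild conditions on the degrees, we prove a lower bound that matches up to a constant factor. It holds for every sparsity level $s\ge2$ and for general classes of approximately sparse vectors.

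**Keywords.** Cross-fitting, DCMM, errors in variables, Kesten–Stigum threshold, least-favorable configuration, sparsity, vertex hunting.

**AMS 2010 subject classification.** 62C20, 62H30, 91C20.

## 1 Introduction

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected network without self-edges. The network has $K\ge 2$ communities. Node $i$ has a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$, and it is *pure* if $\pi_i$ is a standard basis vector. We wish to estimate $\Pi=[\pi_1,\dots,\pi_n]'$.

Ke and Wang (2025) found the worst-case rate for this problem up to a logarithmic factor, allowing for severe degree heterogeneity. In their least-favorable configuration, the mixed nodes spread their weight almost evenly over all $K$ communities. For large $K$ this is unusual: a researcher works in a few areas, however many areas there are. We show that the cost of estimating $\pi_i$ is governed by the number of its significant entries, and that one estimator attains this cost at all nodes.

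### 1.1 The DCMM model and the optimal rate for sparse memberships

In the DCMM model (Jin, Ke and Luo, 2024; Zhang, Levina and Zhu, 2020), the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$, where
$$\Omega=\Theta\Pi P\Pi'\Theta\in[0,1]^{n\times n},\qquad \Theta=\mathrm{diag}(\theta_1,\dots,\theta_n).\tag{1.1}$$
Here $\theta_i>0$, and $P$ is symmetric, nonnegative and nonsingular, with unit diagonal. Let $\bar\theta$ be the average of the $\theta_i$, and let $F_n$ be the empirical distribution of the ratios $\theta_i/\bar\theta$. An estimator has rows in the simplex, and its loss is
$$\mathcal L(\hat\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n\|T\hat\pi_i-\pi_i\|_1,$$
where $T$ ranges over permutations. Let $\delta\in(0,1]$ be a lower bound for $|\lambda_K(P)|$, the smallest singular value of $P$. Put
$$\sigma=\sqrt{\frac{K}{n\bar\theta^2\delta^2}},\qquad \sigma_i=\frac{\sigma}{\sqrt{(\theta_i/\bar\theta)\wedge1}}.\tag{1.2}$$
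We call $n\bar\theta^2\delta^2$ the signal strength. The number $\sigma_i$ is the noise level for one entry of $\pi_i$.

The baseline rate of Ke and Wang is $\mathrm{err}_n=K\sigma$. When $n\bar\theta^2\delta^2\gg K^3\log n$, they prove that their estimator satisfies
$$\mathbb E\mathcal L(\hat\Pi,\Pi)\lesssim\sqrt{\log n}\int\min\Big\{\frac{K\sigma}{\sqrt{t\wedge1}},1\Big\}dF_n(t).\tag{1.3}$$
They also show that the integral is a minimax lower bound, under a condition on $F_n$.

For $0\le s\le K$, let $\rho_s(\pi)$ be the weight of $\pi$ outside its $s$ largest entries. Define
$$\psi(\pi,x)=\min_{0\le s\le K}\{\rho_s(\pi)+x\,\varphi(s)\},\qquad \varphi(s)=s\sqrt{\log(eK/s)},\quad\varphi(0)=0.\tag{1.4}$$
The choices $s=0$ and $s=K$ give $\psi(\pi,x)\le\min\{1,Kx\}$. We construct an estimator such that, whenever $n\bar\theta^2\delta^2\ge CK(K+\log n)$,
$$\mathbb E\mathcal L(\hat\Pi,\Pi)\lesssim\frac1n\sum_{i=1}^n\psi(\pi_i,\sigma_i)+\sigma\sqrt{\log n}.\tag{1.5}$$
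No sparsity is assumed in (1.5), and (1.5) implies (1.3).

The bound is sharp. Suppose the $\pi_i$ range over a class $\mathcal S$ defined by constraints on the tails $\rho_s$, and put $\psi_{\mathcal S}(x)=\sup_{\pi\in\mathcal S}\psi(\pi,x)$. Under the conditions of Corollary 3.2, the minimax risk has the order
$$\min\Big\{1,\ \int\psi_{\mathcal S}\Big(\frac{\sigma}{\sqrt{t\wedge1}}\Big)dF_n(t)+\sigma\sqrt{\log n}\Big\}.\tag{1.6}$$

### 1.2 A spectral method that adapts to degrees and to sparsity

Our method embeds the nodes in a simplex, locates its vertices, and regresses each node on the vertices. The difficulty is that a community may have only one pure node. A vertex is then observed with $\ell^1$-error of order $K\sigma$. This is far larger than the accuracy we want, and it may even diverge.

We construct four noisy copies of every embedded node from disjoint sets of edges. Two copies are used to select nearly pure nodes. The other two are used in a regression whose objective is a product of two independent residuals. The noise in the vertices then costs no more than the noise in the node being estimated.

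### 1.3 Connections to the literature

The simplex geometry, and the use of the unit diagonal of $P$ to recover $\pi_i$, come from Jin, Ke and Luo (2024), building on the SCORE normalization of Jin (2015). From Ke and Wang (2025) we take the Laplacian normalization, the description of the rate through $F_n$, and the basic choice of $P$ in the lower bound. Jin and Ke (2017) gave an earlier lower bound, and Mao, Sarkar and Chakrabarti (2021) gave node-wise bounds without degree correction. Jiang and Fan (2024) and Noskov and Panov (2023) study optimal estimation of the other model parameters.

Sparse memberships have been considered before. Anandkumar et al. (2014) analyze a thresholded tensor method for Dirichlet memberships without degree heterogeneity. Arroyo and Levina (2020) propose iterative thresholding and study its fixed points. Neither paper gives a minimax rate. In topic models, Arora et al. (2016) and Bing et al. (2022) estimate sparse topic proportions, with the topic matrix either known or estimated at an additive cost. Charging the $\ell^1$-error of the vertices in that way would bring back the rate $K\sigma$ here.

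Several of our tools are borrowed.

- Splitting a graph to make a spectral projection independent of the projected edges goes back to McSherry (2001).
- Our first round of vertex hunting is the successive nonnegative projection algorithm of Gillis (2014).
- Sparse regression with noisy covariates was developed by Rosenbaum and Tsybakov (2010) and Loh and Wainwright (2012). The latter also use a nonconvex quadratic on an $\ell^1$-ball.
- Li, Rangapuram and Slawski (2016) study adaptation to sparsity under a simplex constraint.

Section 2 describes the algorithm and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses what remains open. The appendices prove four auxiliary lemmas.

**Notations.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on $c_0$ in Section 3 and on the two tuning parameters. The norm $\|\cdot\|$ is Euclidean or spectral. For a matrix, $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row and $\|\cdot\|_{1\to1}$ is the largest $\ell^1$-norm of a column. For a vector, $\|\cdot\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in magnitude. The entrywise product is $\circ$, and $W=A-\mathbb EA$. On $[1,K]$, the functions $\varphi(s)$ and $\varphi(s)^2/s$ increase, and $\varphi(s)/s$ decreases.

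## 2 A cross-fitted spectral algorithm

### 2.1 Removing the effect of dense noise

This subsection is motivation only. A spectral embedding gives points $\hat r_i\approx Vw_i$. The columns of $V$ are the vertices of a simplex, and $w_i$ is a reweighted version of $\pi_i$. The noise has size $\sigma_i$ in each of $K$ directions, which causes three problems.

First, solving for $w_i$ and deleting negative entries leaves noise in about half of the coordinates. An $\ell^1$-constraint removes most of it.

Second, choosing vertices by Euclidean distances incurs the whole length of the noise, which is at least $\sigma\sqrt K$. We use distances only to find, for each vertex, a linear functional that exposes it. We then maximize this functional on fresh data, which costs only $\sigma\sqrt{\log n}$.

Third, least squares with noisy vertices has a bias of order $K\sigma^2$. The product of residuals from two independent copies has no such bias. We also enlarge the $\ell^1$-ball slightly, so that it contains the exact coordinates of $w_i$ with respect to the selected nodes, which are not quite pure.

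### 2.2 The Mixed-SCORE-Crossfit algorithm

**Input:** $K$, $A$, and tuning parameters $\gamma,\tau>0$. **Output:** $\hat\Pi$.

1. *Splitting.* Give each node an independent uniform label $b(i)\in\mathbb Z_9$. The nodes with label $b$ form fold $b$. Subscripts $b,c$ denote restriction to folds, and $A_{b,i}$ is the part of column $i$ in fold $b$. Let $d_i$ be the number of neighbors of $i$ in its own fold. Put $\bar d=n^{-1}\sum_id_i$ and $H=\mathrm{diag}(d_i+\bar d)$.

2. *PCA.* Let $\hat\Xi_b$ contain the eigenvectors for the $K$ largest eigenvalues, in magnitude, of $L_b=H_b^{-1/2}A_{bb}H_b^{-1/2}$. Let
$$Q_b\in\arg\min\big\{\|Q\|_{2\to\infty}:\ \|H_b^{1/2}Q-\hat\Xi_b\|\le1/4\big\}.$$
With $\hat\lambda_K$ the $K$th of these eigenvalues for $b=0$, put $\hat\sigma=\sqrt{K/\bar d}\,/\min\{1,K|\hat\lambda_K|\}$.

3. *Embedding.* For $c=b\pm1$, let $B_{bc}=Q_b'A_{bc}Q_c$. Define
$$\Gamma_0=\sqrt{n\bar d/K}\,B_{01}^{-1},\qquad \Gamma_{b+2}=\Gamma_bB_{b,b+1}B_{b+2,b+1}^{-1}\quad(b=0,2,\dots,14).$$
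Indices are taken modulo 9, so this defines all nine matrices. For $t=1,\dots,4$ and $b=b(i)+t$, put
$$y_i^{(t)}=Q_b'A_{b,i},\qquad \hat r_i^{(t)}=\Gamma_by_i^{(t)}/(d_i\vee1).$$

4. *Vertex hunting.* Let $\hat I=\{i:d_i\ge\gamma\bar d\}$.
   - For $k=1,\dots,K$, choose $j_k\in\hat I$ to maximize the distance from $\hat r^{(1)}_{j_k}$ to the convex hull of $0,\hat r^{(1)}_{j_1},\dots,\hat r^{(1)}_{j_{k-1}}$.
   - Project $\hat r^{(1)}_{j_k}$ on the convex hull of $\{\hat r^{(1)}_{j_l}:l\ne k\}$. Let $f_k$ be the residual, scaled to unit length.
   - Choose $i_k\in\arg\max_{i\in\hat I}f_k'\hat r_i^{(2)}$. For $t=3,4$, put $\hat V_t=[\hat r^{(t)}_{i_1},\dots,\hat r^{(t)}_{i_K}]$.

5. *Regression.* Let $R=1+\tau\hat\sigma\sqrt{\log n}$ and $q_i(u)=\langle\hat V_3u-\hat r_i^{(3)},\hat V_4u-\hat r_i^{(4)}\rangle$. Find $\hat u_i$ with $\|\hat u_i\|_1\le R$ such that
$$\nabla q_i(\hat u_i)'(\hat u_i-u)\le1/n\qquad\text{whenever }\|u\|_1\le R.\tag{2.1}$$

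6. *Rescaling.* With $b=b(i_k)+3$, put $\hat\nu(k)=\big|(y^{(4)}_{i_k})'B_{b,b+1}^{-1}y^{(3)}_{i_k}\big|^{1/2}/d_{i_k}$. Let $\hat\pi_i$ be $(\hat u_i)_+\circ\hat\nu$, normalized to have sum one.

If an operation needed for $\hat\pi_i$ is undefined, set $\hat\pi_i=K^{-1}\mathbf 1_K$.

Steps 2 and 4 use convex programs. The function $q_i$ need not be convex, but (2.1) asks only for approximate stationarity, which the Frank–Wolfe method provides (see Lacoste-Julien, 2016). Indeed, if (2.1) fails, it fails at one of the $2K$ extreme points of the ball. A line search toward that point lowers $q_i$ by at least $c\min\{n^{-1},(n^2R^2\|\hat V_3\|\|\hat V_4\|)^{-1}\}$. The number of iterations is therefore polynomial in $n$, $R$ and $\max_{i,t}\|\hat r_i^{(t)}\|$. All of these are polynomial in $n$ on the event of Lemma 4.2.

## 3 Main results

Define
$$h_i=n\bar\theta(\theta_i+\bar\theta),\qquad G=K\sum_{i=1}^n\frac{\theta_i^2}{h_i}\pi_i\pi_i',\qquad g=\frac{P\Pi'\theta}{n\bar\theta}\in\mathbb R^K.$$
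For a constant $c_0\in(0,1)$, we assume
$$c_0I_K\preceq G\preceq c_0^{-1}I_K,\tag{3.1}$$
$$\max_{k,l}P_{kl}\le c_0^{-1},\qquad\min_kg(k)\ge c_0,\qquad|\lambda_K(P)|\ge\delta,\tag{3.2}$$
$$\text{for each }k,\text{ some node has }\pi_i=e_k\text{ and }\theta_i\ge c_0\bar\theta.\tag{3.3}$$

These conditions hold in the setting of Ke and Wang. The first two parts of (3.2) make the expected degree of node $i$ of order $n\bar\theta\theta_i$. Their proofs use the bound on $P_{kl}$, and their degree balance condition implies the bound on $g$. Their matrix $G$ uses expected regularized degrees, which have the same order as $h_i$. Given (3.1), their $\delta_n$ is at most a constant times $\min\{1,|\lambda_K(P)|\}$. We do not need their conditions on the eigengap, the second eigenvalue or the leading eigenvector of $PG$.

### 3.1 The error rate of Mixed-SCORE-Crossfit

Probabilities and expectations include the random split.

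**Theorem 3.1.** *Fix $0<\gamma\le\gamma_0(c_0)$ and $\tau\ge\tau_0(c_0,\gamma)$. There are constants $c_*,C>0$ with the following property. Suppose that (1.1) and (3.1)–(3.3) hold and*
$$\sigma^2(K+\log n)\le c_*.\tag{3.4}$$
*Then there is a random permutation $T$, common to all nodes, such that for every $i$,*
$$\mathbb E\|T\hat\pi_i-\pi_i\|_1\le C\big\{\psi(\pi_i,\sigma_i)+\sigma\sqrt{\log n}\big\}.\tag{3.5}$$
*Moreover, with probability at least $1-Cn^{-4}$, for all $i$,*
$$\|T\hat\pi_i-\pi_i\|_1\le C\sum_{k=1}^K\min\big\{\pi_i(k),\ \sigma_i\sqrt{\log n}\big\}.\tag{3.6}$$

The sum in (3.6) is at most $\min\{1,K\sigma_i\sqrt{\log n}\}$, which is the node-wise bound in Theorem 3.2 of Ke and Wang. Averaging (3.5) gives the next result.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the bound (1.5) holds.*

### 3.2 A matching lower bound

**Definition 3.1.** A subset $\mathcal S$ of the simplex is *admissible* if it has two properties:

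- it contains every vector of the simplex with at most two nonzero entries;
- if $\pi\in\mathcal S$ and $\rho_j(\tilde\pi)\le\rho_j(\pi)$ for all $j$, then $\tilde\pi\in\mathcal S$.

Given $\theta$ and $\delta$, let $\mathcal Q_n(\theta,\mathcal S)$ be the set of $(\Pi,P)$ that satisfy (1.1) and (3.1)–(3.3) and have all $\pi_i\in\mathcal S$. Put
$$\mathcal R_n(\theta,\mathcal S)=\inf_{\hat\Pi}\sup_{(\Pi,P)\in\mathcal Q_n(\theta,\mathcal S)}\mathbb E\mathcal L(\hat\Pi,\Pi).$$
The estimators in this infimum may be randomized and may use $\theta$, $\delta$ and $\mathcal S$.

**Theorem 3.2.** *Suppose $c_0\le1/20$, $3\le K\le\sqrt n$, $\delta\le1/4$, $\max_i\theta_i\le1-c_0$ and $n\bar\theta\ge8K$. There are $c,n_0>0$, depending only on $c_0$, such that for $n\ge n_0$ and every admissible $\mathcal S$,*
$$\mathcal R_n(\theta,\mathcal S)\ge c\int\psi_{\mathcal S}\Big(\frac{\sigma}{\sqrt{t\wedge1}}\Big)dF_n(t).\tag{3.7}$$
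*If, in addition,*
$$F_n\text{ gives mass at least }n^{-1/4}\text{ to }[c_0,c_0^{-1}],\tag{3.8}$$
*then also $\mathcal R_n(\theta,\mathcal S)\ge c\min\{1,\sigma\sqrt{\log n}\}$.*

**Corollary 3.2.** *Assume the conditions of Theorem 3.2, including (3.8), and $K\sigma^2\le c_*/2$. Then $\mathcal R_n(\theta,\mathcal S)$ has the order (1.6), uniformly over admissible $\mathcal S$. Mixed-SCORE-Crossfit attains this order without knowing $\theta$, $\delta$ or $\mathcal S$.*

*Proof.* If $\sigma^2\log n\le c_*/2$, combine Corollary 3.1 and Theorem 3.2. Otherwise the lower bound is a positive constant, and the loss never exceeds 2. ∎

**Example 1** (At most $s$ communities per node). Let $\mathcal S$ consist of the $s$-sparse vectors, where $2\le s\le K$. Then $\psi_{\mathcal S}(x)\le\min\{1,x\varphi(s)\}$, and the uniform vector on $s$ coordinates attains at least half of this. When $\sigma^2\log n\le1$, the optimal rate is
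$$\int\min\Big\{\frac{s\sqrt{K\log(eK/s)}}{\delta\sqrt{n\bar\theta^2(t\wedge1)}},\,1\Big\}dF_n(t)+\frac{\sqrt{K\log n}}{\delta\sqrt{n\bar\theta^2}}.$$
The integral of Ke and Wang is the endpoint $s=K$. For a numerical comparison, take $K\asymp n^{2/5}$, $\theta_i\asymp1$, $\delta\asymp1$ and bounded $s$. Then $\mathrm{err}_n\asymp n^{1/10}$ diverges, while the optimal rate is $n^{-3/10}\sqrt{\log n}$.

**Example 2** (Decaying memberships). For $a>0$, the class $\{\pi:\rho_j(\pi)\le j^{-a}\text{ for all }j\ge1\}$ is admissible, and its members may have full support. Optimizing over $s$ gives $\psi_{\mathcal S}(x)\lesssim(x\sqrt{\log(eK)})^{a/(1+a)}$.

**Remark** (The signal condition). By Theorem 3.2, under (3.8), uniform consistency requires $n\bar\theta^2\delta^2\gg K\log n$.

The remaining requirement is $K\sigma^2\le c_*/2$. It can be dropped from Corollary 3.2 if $K\le\log n$, or if $\mathcal S$ contains all $\lceil\sqrt K\rceil$-sparse vectors. In either case its failure makes the lower bound a constant.

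For sparser classes, this requirement has the order of the Kesten–Stigum threshold of the balanced block model with $P=\delta I_K+(1-\delta)\mathbf 1_K\mathbf 1_K'$ and $\delta\le1/4$. Chin et al. (2025) show that low-degree polynomials fail below that threshold when $K\le n^{1/2-\epsilon}$. This suggests, but does not prove, that efficient methods need it.

### 3.3 Extension to the weighted loss

Ke and Wang also consider the loss $\mathcal L^w$, in which the error at node $i$ has weight $(\theta_i/\bar\theta)^{1/2}$. Their upper bound for it is $K\sigma\sqrt{\log n}$.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, if every $\pi_i$ is $s$-sparse, then $\mathbb E\mathcal L^w(\hat\Pi,\Pi)\lesssim\sigma\{\varphi(s)+\sqrt{\log n}\}$.*

*Proof.* Use (3.5), the inequality $\sqrt{t/(t\wedge1)}\le1+\sqrt t$, and $\int\sqrt t\,dF_n(t)\le1$. ∎

## 4 Proof of the upper bound

The algorithm does not use $\delta$, and the bounds are monotone in $\sigma$. We may therefore assume $\delta=\min\{1,|\lambda_K(P)|\}$. The constant $c_*$ is chosen last and is as small as needed. Put
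$$N=n\bar\theta^2,\quad\varepsilon=\sigma\sqrt{\log n},\quad\mu=\frac K{n\bar\theta},\quad X=\Theta\Pi,\quad m_i=\frac19\sum_{j=1}^n\Omega_{ij},\quad w_i=\frac{g\circ\pi_i}{g'\pi_i}.$$
We have $9m_i=n\bar\theta\theta_i\,g'\pi_i\le n$. With (3.2) and (3.4), this gives
$$m_i\asymp n\bar\theta\theta_i,\qquad w_i(k)\asymp\pi_i(k),\qquad\theta_i\bar\theta\le c_0^{-1},\qquad c_*^{-1}K(K+\log n)\le N\le c_0^{-1}n.\tag{4.1}$$
In particular, $\sigma\gtrsim n^{-1/2}$ and $1/m_i\lesssim\sigma_i^2$.

For $0\le t\le4$, *layer $t$* consists of the $A_{ij}$ with $b(i)-b(j)=\pm t$. The five layers are disjoint, so they are independent given the labels. Let $\mathcal F_t$ be generated by the labels and layers $0,\dots,t$. Let $\mathcal G_t$ be generated by the labels and all layers except $t$. An event is *likely* if its probability is at least $1-Cn^{-4}$.

### 4.1 The embedding

The next two lemmas are proved in Appendix A.

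**Lemma 4.1.** *For every $i$, $\mathbb E(d_i-m_i)^2\le2m_i$. On a likely event in $\mathcal F_0$, the following hold for all $i$ and $b$.*

*(a) $|d_i-m_i|\lesssim\sqrt{m_i\log n}+\log n$, $\ \bar d\asymp N$, and $\hat\sigma\asymp\sigma$.*

*(b) All singular values of $\Phi_b=X_b'Q_b$ have order $K^{-1/2}$. The matrix $U_b=Q_b\Phi_b^{-1}$ satisfies $\|U_b\|_{2\to\infty}\lesssim\mu$ and $\|U_b'\Theta_bU_b\|\lesssim\mu$.*

**Lemma 4.2.** *On a likely sub-event in $\mathcal F_1$, we have $B_{bc}=\Phi_b'(P+E_{bc})\Phi_c$ with $\|E_{bc}\|\le\delta\sigma$ for all $c=b\pm1$. With $M_b=\Gamma_b\Phi_b'P$, all singular values of $M_0$ have order $n\bar\theta$, and $\|M_b-M_0\|\lesssim\sigma n\bar\theta$ for all $b$.*

We work on these events. For $b=b(i)+t$, put $z_i^{(t)}=\theta_i^{-1}P^{-1}U_b'W_{b,i}$. Then
$$y_i^{(t)}=\theta_i\Phi_b'P(\pi_i+z_i^{(t)}).\tag{4.2}$$
Let $V=[v_1,\dots,v_K]=9(n\bar\theta)^{-1}M_0\,\mathrm{diag}(g)^{-1}$. Its singular values have order one. When $d_i\ge1$,
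$$\hat r_i^{(t)}=\frac{m_i}{d_i}\big(Vw_i+\xi_i^{(t)}\big),\qquad\xi_i^{(t)}=\frac{\theta_i}{m_i}\big\{(M_b-M_0)\pi_i+M_bz_i^{(t)}\big\}.\tag{4.3}$$

Let $v$ be a $\mathcal G_t$-measurable unit vector. Given $\mathcal G_t$, the variable $v'Pz_i^{(t)}$ is a sum of independent centered terms. On the event of Lemma 4.1, its variance and the size of each term are at most $C\mu/\theta_i\le C\delta^2\sigma_i^2$. Since $\|P^{-1}\|\le1/\delta$, Bernstein's inequality gives, for $u\ge1$,
$$\mathbb P\Big(|v'z_i^{(t)}|+|v'Pz_i^{(t)}|>C(\sigma_i\sqrt u+\sigma_i^2u)\ \Big|\ \mathcal G_t\Big)\le4e^{-u}.\tag{4.4}$$
For $t\ge2$, the matrices $M_b$ are $\mathcal G_t$-measurable. By Lemma 4.2, the same tail bound then holds for $|v'\xi_i^{(t)}|$. Integrating a union bound gives the following fact.

**(M)** Suppose at most $e^u$ variables each satisfy the tail bound (4.4) with noise level $O(x)$, where $u\ge1$ and $x\sqrt u\lesssim1$. Then their maximum has expectation $O(x\sqrt u)$.

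By Lemma 4.1(a), the set $\hat I$ contains every node with $\theta_i\ge c_0\bar\theta$, provided $\gamma_0$ is small. Conversely, every $i\in\hat I$ has $\theta_i\gtrsim\bar\theta$. Hence
$$\sigma_i\asymp\sigma,\qquad|m_i/d_i-1|\lesssim\sqrt{\log n/N}\le\varepsilon\qquad(i\in\hat I).\tag{4.5}$$
Apply (4.4) on a $1/2$-net of the unit sphere, of size at most $5^K$. On a likely event, for each $t$,
$$\max_{i\in\hat I}\big(\|z_i^{(t)}\|+\|\xi_i^{(t)}\|\big)\lesssim\sigma\sqrt{K+\log n}\le\sqrt{c_*}.\tag{4.6}$$

### 4.2 Vertex hunting and rescaling

The next lemma is deterministic and is proved in Appendix B.

**Lemma 4.3.** *Suppose $\|V\|\le1$ and $\|V^{-1}\|\le\kappa$. Suppose $\|\hat r_i^{(1)}-Vw_i\|\le1/(128\kappa^3)$ for all $i\in\hat I$, and that every $e_k$ occurs among these $w_i$. Then, after reordering $j_1,\dots,j_K$, we have $f_k'(v_k-v_l)\ge1/(4\kappa)$ for all $l\ne k$.*

Step 4 is unchanged by a common rescaling of the points. So (4.3), (4.5) and (4.6) allow us to apply the lemma with a constant $\kappa$. The reordering defines $T$, which we now suppress.

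By (4.4) and (4.5), on a likely event, $|f_k'(\hat r_i^{(2)}-Vw_i)|\lesssim\varepsilon$ for all $k$ and all $i\in\hat I$. Lemma 4.3 gives $f_k'Vw_i\le f_k'v_k-c(1-w_i(k))$. Comparing $i_k$ with a pure node of community $k$, we obtain
$$\|w_{i_k}-e_k\|_1+\|\pi_{i_k}-e_k\|_1\lesssim\varepsilon.\tag{4.7}$$
Let $\mathcal E$ be the intersection of the events used so far, with (4.6) taken only for $t=1$. It is likely and belongs to $\mathcal F_2$.

Let $S$ be the matrix with columns $(m_{i_k}/d_{i_k})w_{i_k}$. On $\mathcal E$, we have $\|S-I_K\|_{1\to1}\lesssim\varepsilon$, with a constant that does not depend on $\tau$. Since $\hat\sigma\asymp\sigma$, a large $\tau_0$ ensures
$$1+2\|S-I_K\|_{1\to1}\le R\le1+C\varepsilon\le3/2.\tag{4.8}$$

We turn to $\hat\nu$. Let $j=i_k$, $b=b(j)+3$ and $E=E_{b,b+1}$. By (4.2),
$$\hat\nu(k)^2d_j^2/\theta_j^2=\big|(\pi_j+z_j^{(4)})'P(P+E)^{-1}P(\pi_j+z_j^{(3)})\big|.$$
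We have $P(P+E)^{-1}P=P-(I_K+EP^{-1})^{-1}E$. By (4.6) and Lemma 4.2, the second term contributes $O(\sigma)$. Since $P$ has unit diagonal and bounded entries, (4.7) gives $\pi_j'P\pi_j=1+O(\varepsilon)$. On a likely event, (4.4) and (4.6) bound each of $\pi_j'Pz_j^{(3)}$, $\pi_j'Pz_j^{(4)}$ and $(z_j^{(3)})'Pz_j^{(4)}$ by $O(\varepsilon)$. Therefore
$$\hat\nu(k)=(1+O(\varepsilon))\frac{\theta_j}{m_j}=(1+O(\varepsilon))\frac{9}{n\bar\theta\,g(k)}.$$

The vector with entries $w_i(k)/g(k)$ is proportional to $\pi_i$ and has $\ell^1$-norm at least $c_0$. Also, $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|b\|_1$ for nonzero vectors $a,b$. Hence, on a likely event,
$$\|\hat\pi_i-\pi_i\|_1\lesssim\|\hat u_i-w_i\|_1+\varepsilon\qquad\text{for all }i.\tag{4.9}$$
If $(\hat u_i)_+=0$, the right side is at least one, so this case is covered as well.

### 4.3 Regression on noisy vertices

The following deterministic lemma is also proved in Appendix B. It does not involve the $\ell^1$-norm of the noise in the vertices.

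**Lemma 4.4.** *Let $w$ lie in the simplex, and suppose $\|V^{-1}\|\lesssim1$ and $1+2\|S-I_K\|_{1\to1}\le R\le3/2$. For $t=3,4$, suppose*
$$\hat V_t=VS+[\zeta_{t1},\dots,\zeta_{tK}],\qquad\hat r^{(t)}=Vw+\zeta_{t0}.$$
*Fix $1\le s\le K$ and put*
$$\alpha=\max_{t,\ 0\le k\le K}\|V'\zeta_{tk}\|_{(s)},\qquad\beta=\max_{(k,l)\ne(0,0)}|\zeta_{3k}'\zeta_{4l}|.$$
*Then every $\hat u$ allowed in Step 5 satisfies*
$$\|\hat u-w\|_1\lesssim\rho_s(w)+(R-1)+\sqrt{s/n}+\sqrt s\,\alpha+s\beta.$$

**Proof of (3.5).** Fix $i$ and $s$. We show that the expected error is $O(\rho_s(\pi_i)+\sigma_i\varphi(s)+\varepsilon)$. The error is at most 2, so we may assume $s\ge1$ and $\sigma_i\varphi(s)\le1$.

Let $\mathcal D_i=\{d_i\ge m_i/2\}$ and $\eta_i=|m_i/d_i-1|$. The moment bound in Lemma 4.1 gives $\mathbb P(\mathcal D_i^c)\lesssim\sigma_i^2\le\sigma_i$ and $\mathbb E[\eta_i1_{\mathcal D_i}]\lesssim\sigma_i$. On $\mathcal E\cap\mathcal D_i$, apply Lemma 4.4 with
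$$\zeta_{t0}=\Big(\frac{m_i}{d_i}-1\Big)Vw_i+\frac{m_i}{d_i}\xi_i^{(t)},\qquad\zeta_{tk}=\frac{m_{i_k}}{d_{i_k}}\xi_{i_k}^{(t)}\quad(k\ge1).$$
The indices $i_k$ are $\mathcal F_2$-measurable, so (4.4) applies to them for $t=3,4$.

To bound $\alpha$, take a $1/2$-net of the unit sphere on each support of size $s$. This gives at most $2(K+1)\binom Ks5^s\le\exp\{C\varphi(s)^2/s\}$ linear forms. By (M),
$$\mathbb E[\sqrt s\,\alpha\mid\mathcal F_2]\lesssim\sqrt s\,\eta_i+\sigma_i\varphi(s).\tag{4.10}$$

To bound $\beta$, first use (M) with a net of the whole sphere and $\sigma\sqrt K\le1$. This gives
$$\mathbb E\big[\max_{k\ge1}\|\zeta_{tk}\|\ \big|\ \mathcal F_2\big]\lesssim\sigma\sqrt K.$$
For the pairs with $k\ge1$, condition on $\mathcal G_4$ and treat $\zeta_{3k}$ as a fixed vector. For the remaining pairs, which have $l\ge1$, condition on $\mathcal G_3$ instead. There are at most $(K+1)^2$ pairs, and $\sigma_i\sqrt{\log(eK)}=\sigma_i\varphi(1)\le1$. So (M) gives
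$$\mathbb E[s\beta\mid\mathcal F_2]\lesssim s\,\sigma\sqrt K\big(\eta_i+\sigma_i\sqrt{\log(eK)}\big)\lesssim s\eta_i+\sigma_i\varphi(s).\tag{4.11}$$
The last step has two cases. If $s\le K^{3/4}$, then $\log(eK)\le4\log(eK/s)$. If $s>K^{3/4}$, then $\sigma\le1/s<K^{-3/4}$, and so $\sigma\sqrt{K\log(eK)}\lesssim1$.

Now combine Lemma 4.4 with (4.8)–(4.11) and take expectations. We have $\rho_s(w_i)\lesssim\rho_s(\pi_i)$ and $\sqrt{s/n}\lesssim\sigma\varphi(s)$. The exceptional events contribute $O(\sigma_i+n^{-4})$. This proves (3.5). ∎

**Proof of (3.6).** Put $x_i=\sigma_i\sqrt{\log n}$. The sum in (3.6) equals $\min_{0\le s\le K}\{\rho_s(\pi_i)+sx_i\}$ and is at least $\min\{1,x_i\}$. So it suffices to treat $s\ge1$ and nodes for which $x_i$ is below a small constant.

For these nodes, Lemma 4.1(a) implies that $\mathcal D_i$ holds and $\eta_i\lesssim x_i$. Use (4.4) with $u=C\log n$, together with (4.6). On a likely event, for all such $i$, we have $\max_{t,k}\|V'\zeta_{tk}\|_\infty\lesssim x_i$ and $\beta\lesssim x_i$. Hence $\sqrt s\,\alpha+s\beta\lesssim sx_i$ for every $s$. Lemma 4.4 and (4.9) complete the proof. ∎

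## 5 Least-favorable configurations and proof of the lower bound

Order the nodes so that $\theta_1\ge\dots\ge\theta_n$. Give node $i$ the *home community* $k(i)\equiv i\pmod K$. When a nonincreasing nonnegative sequence is dealt out in this way, the $K$ sums differ by at most its first term.

The weights $\theta_i^2/h_i$ are nonincreasing and at most $\theta_i/(n\bar\theta)\le1/(8K)$. Their sum is $\int t^2/(1+t)\,dF_n(t)$, which lies in $[1/2,1]$ by Jensen's inequality. Hence, for every $k$,
$$\sum_{k(i)=k}\theta_i\le\frac{2n\bar\theta}K,\qquad\sum_{k(i)=k,\ i\le\lceil n/2\rceil}\frac{\theta_i^2}{h_i}\ge\frac1{8K}.\tag{5.1}$$
Also $\theta_K\ge\bar\theta/2$, since otherwise $n\bar\theta\le K+n\bar\theta/2$.

Both constructions start from $P_0=2\delta I_K+(1-2\delta)\mathbf 1_K\mathbf 1_K'$. In both, $\Omega_{ij}(1-\Omega_{ij})\asymp\theta_i\theta_j$. The following lemma removes the permutation from the loss.

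**Lemma 5.1.** *From $\hat\Pi$ one can compute a permutation $\hat T$ with the following property. If*
$$\pi_i(k(i))\ge3/4\ \text{ for all }i,\qquad\sum_i\pi_i(k)\le4n/K\ \text{ for all }k,\tag{5.2}$$
*then $n^{-1}\sum_i\|\hat T\hat\pi_i-\pi_i\|_1\le65\,\mathcal L(\hat\Pi,\Pi)$.*

*Proof.* Label each node by a largest entry of $\hat\pi_i$. Let $\hat T$ minimize the number of permuted labels that differ from $k(i)$. Let $T$ attain $\mathcal L=\mathcal L(\hat\Pi,\Pi)$.

A node mislabeled under $T$ has error at least $1/2$. So each of $T$ and $\hat T$ mislabels at most $2n\mathcal L$ nodes. Every community is home to at least $n/(2K)$ nodes, so $\hat TT^{-1}$ moves at most $8K\mathcal L$ communities. By (5.2), $\sum_i\|\hat TT^{-1}\pi_i-\pi_i\|_1\le64n\mathcal L$. The triangle inequality finishes the proof. ∎

It remains to bound from below the Bayes risk of an arbitrary estimator $\tilde\Pi$ for the loss without permutations.

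### 5.1 Proof of (3.7)

*The prior.* Nodes $i\le\lceil n/2\rceil$ are pure in their home communities. Every other node has $\theta_i\le2\bar\theta$. For such a node, choose $\pi^\circ\in\mathcal S$ with $\psi(\pi^\circ,\sigma_i)\ge\psi_{\mathcal S}(\sigma_i)/2$. Let $s$ be the largest index with $\rho_s(\pi^\circ)\ge\sigma_i\varphi(s)$, so that $0\le s\le K-1$. For a small constant $c_1\le1/4$, put
$$p=\max\{1,\lfloor s/2\rfloor\},\qquad q=\lfloor(K-1)/p\rfloor\ge2,\qquad a=c_1\min\{1,\sigma_i\varphi(p)\}/p.$$
These numbers depend on $i$.

Since $p\le s+1\le4p$, we have $\psi(\pi^\circ,\sigma_i)\le2\sigma_i\varphi(s+1)\le8\sigma_i\varphi(p)$. Also $\log(eK/p)\le\log(e(q+2))\le4\log q$. Therefore
$$pa\ge c_1\psi_{\mathcal S}(\sigma_i)/16,\qquad a^2\le4c_1^2\sigma_i^2\log q.\tag{5.3}$$
Fix $p$ disjoint blocks of $q$ communities, none containing $k(i)$. Draw $J_{il}$ uniformly from block $l$, independently over $i$ and $l$. Set
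$$\pi_i=(1-pa)e_{k(i)}+a\sum_{l=1}^pe_{J_{il}}.$$

*The constraints.* If $p=1$, then $\pi_i$ is 2-sparse. Otherwise $p\le s$, and for $1\le j\le p$,
$$\rho_j(\pi_i)\le pa\le\sigma_i\varphi(s)\le\rho_s(\pi^\circ)\le\rho_j(\pi^\circ).$$
For $j>p$ we have $\rho_j(\pi_i)=0$. So $\pi_i\in\mathcal S$ in both cases.

For $k\ne k(i)$, we have $\mathbb E\pi_i(k)\le1/(4pq)\le1/K$, because $pq\ge(K-1)/2$. By Chernoff's bound, with probability at least $1-Ke^{-n/(3K)}$, we have $\sum_{i:k(i)\ne k}\pi_i(k)\le2n/K$ for every $k$. On this event, (5.2) holds and $\sum_i\theta_i\pi_i(k)\le6n\bar\theta/K$. Since $\pi_i\pi_i'\preceq\mathrm{diag}(\pi_i)$, it follows that $G\preceq6I_K$. By (5.1), $G\succeq I_K/8$. Condition (3.2) holds for $P_0$, and nodes $1,\dots,K$ verify (3.3). Thus $(\Pi,P_0)\in\mathcal Q_n(\theta,\mathcal S)$ on this event.

*The Bayes risk.* Fix $(i,l)$ and condition on all the other $J$'s. The Kullback–Leibler divergence between the laws with $J_{il}=k$ and $J_{il}=k'$ is at most
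$$C\theta_i\delta^2a^2\sum_{j\ne i}\theta_j\{\pi_j(k)+\pi_j(k')\}.$$
Its prior mean is at most $C\theta_i\delta^2a^2n\bar\theta/K\le Ca^2/\sigma_i^2\le Cc_1^2\log q$. By convexity, the conditional mutual information $\mathcal I$ between $J_{il}$ and $A$ obeys the same bound.

Let $\hat J$ be any estimator of $J_{il}$. Apply the inequality $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P,\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f$ conditionally on the other $J$'s. Take $\mathsf P$ to be the joint law of $(J_{il},A)$, $\mathsf Q$ the product of its marginals, and $f=1\{\hat J=J_{il}\}\log q$. This gives a form of Fano's inequality (see Gerchinovitz, Ménard and Stoltz, 2020):
$$\mathbb P(\hat J=J_{il})\le\frac{\mathcal I+\log(2-1/q)}{\log q}\le Cc_1^2+0.6\le\frac34.$$

Take $\hat J$ to be a largest entry of $\tilde\pi_i$ within block $l$. If $\hat J\ne J_{il}$, the error within this block is at least $a$. Summing over blocks and using (5.3), we get
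$$\mathbb E\|\tilde\pi_i-\pi_i\|_1\ge pa/4\gtrsim\psi_{\mathcal S}(\sigma_i).$$

The sequence $\psi_{\mathcal S}(\sigma_i)$ is nondecreasing. So the nodes $i>\lceil n/2\rceil$ carry at least a third of its sum. The exceptional prior event contributes at most $2Ke^{-n/(3K)}$ to the Bayes risk. This is negligible, because $K\le\sqrt n$ and $\psi_{\mathcal S}(\sigma_i)\ge\min\{1,\sigma\}\ge n^{-1/2}$. Lemma 5.1 now gives (3.7). ∎

### 5.2 Proof of the second claim in Theorem 3.2

We hide pure nodes among many candidates and use the classical second-moment method for mixtures (Ingster and Suslina, 2003). The construction must keep $\theta$ fixed, the diagonal of $P$ equal to one, and every membership 2-sparse.

*The prior.* Let $\epsilon=c_2\min\{1,\sigma\sqrt{\log n}\}$ for a small constant $c_2$, and let $\tilde\epsilon=\epsilon(1-\epsilon)$. Form $\lfloor K/3\rfloor$ disjoint triples of communities. We describe the triple $(1,2,3)$. The others are treated in the same way, independently. Put
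$$u_*=(1-\epsilon)e_1+\epsilon e_2,\qquad v^0=e_1,\qquad v^1=\frac{u_*-\tilde\epsilon e_3}{1-\tilde\epsilon}.$$
Both $v^0$ and $v^1$ have coordinate sum one. Both have Euclidean norm one, because $\|u_*\|^2=1-2\tilde\epsilon$.

The *pool* consists of the nodes with home 1 and $c_0\le\theta_i/\bar\theta\le c_0^{-1}$. The nodes in this degree range are consecutive, so (3.8) shows that the pool has at least $\lfloor n^{1/4}\rfloor$ members. Draw a fair bit $\omega$ and a uniform node $j$ from the pool. Give node $j$ the position $u_j=v^\omega$, and give every other node with home 1 the position $u_*$. A node whose home is not the first member of a triple has position $u_i=e_{k(i)}$.

Let $D$ be the identity matrix with the first column of each triple replaced by its $v^\omega$. Set
$$P=D'P_0D=2\delta D'D+(1-2\delta)\mathbf 1_K\mathbf 1_K',\qquad\pi_i=D^{-1}u_i.$$
Then $\Omega_{im}=\theta_i\theta_mu_i'P_0u_m$. Node $j$ is pure. The other nodes with home 1 have
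$$\pi_i=(1-\epsilon)e_1+\epsilon e_2\ \text{ if }\omega=0,\qquad\pi_i=(1-\tilde\epsilon)e_1+\tilde\epsilon e_3\ \text{ if }\omega=1.\tag{5.4}$$

*The constraints.* The matrix $D$ is block diagonal, with unit columns and $\|D-I_K\|\lesssim\epsilon$. So $P$ has unit diagonal, entries in $[1/4,1]$, and smallest eigenvalue at least $\delta$. By (5.1), $G$ is within $O(\epsilon)$ of a diagonal matrix with entries in $[1/8,2]$. Conditions (3.3) and (5.2) hold by construction. Hence every draw belongs to $\mathcal Q_n(\theta,\mathcal S)$.

*The Bayes risk.* Condition on the other triples. Let $\mathbb P_*$ be the law in which every node with home 1 has position $u_*$. Fix $\omega$, and let $\Lambda_j$ be the likelihood ratio for moving node $j$ to $v^\omega$.

The vector $v^\omega-u_*$ has sum zero and is supported on the triple. So $\Omega_{jm}$ changes only when $k(m)\in\{1,2,3\}$, and then by $O(\theta_j\theta_m\delta\epsilon)$. By (5.1), for small $c_2$,
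$$\mathbb E_*\Lambda_j^2\le\exp(C\theta_j\delta^2\epsilon^2n\bar\theta/K)\le\exp(C\epsilon^2/\sigma^2)\le n^{1/8}.$$
For $j\ne j'$, the two ratios share only the edge $(j,j')$, so $\mathbb E_*\Lambda_j\Lambda_{j'}\le1+C\epsilon^2$. The mixture over $j$ therefore has $\chi^2$-divergence from $\mathbb P_*$ at most
$$n^{1/8}/\lfloor n^{1/4}\rfloor+C\epsilon^2\le1/16.$$
The mixtures for $\omega=0$ and $\omega=1$ are thus within total variation $1/4$. Every test of $\omega$ errs with probability at least $3/8$.

Let each node with home 1 vote for the vector in (5.4) that is closer to $\tilde\pi_i$. The two vectors are at $\ell^1$-distance at least $\epsilon$. If the majority vote is wrong, then at least $n/(4K)-1$ of these nodes have error at least $\epsilon/2$. So each triple contributes at least $c\epsilon/K$ to the Bayes risk. Summing over the triples and applying Lemma 5.1 proves the claim. ∎

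## 6 Discussions

Degree heterogeneity and sparsity enter the optimal rate through one function, $\psi(\pi_i,\sigma_i)$. The degree of a node sets the level below which entries of its membership vector cannot be detected. The decay of that vector then determines the error. The factor $K^{3/2}$ arises only when a constant fraction of the entries reach that level.

Some cases remain open. We do not determine the minimax rate for sparse classes below the Kesten–Stigum threshold, where inefficient estimators may still succeed. The lower bound covers $K\ge3$, and we prove that the term $\sigma\sqrt{\log n}$ is necessary only under (3.8). That condition can be omitted when $K\ge n^a$ for a fixed $a>0$, since the integral in (1.6) then dominates. As in Ke and Wang, $K$ is known and (3.2) excludes $P=I_K$ when $K$ diverges. Finally, the ninefold split is designed for the proof and costs a constant factor. We have not studied its numerical performance.

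## References

Anandkumar, A., R. Ge, D. Hsu and S. Kakade (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.* 15.

Arora, S., R. Ge, F. Koehler, T. Ma and A. Moitra (2016). Provable algorithms for inference in topic models. arXiv:1605.08491.

Arroyo, J. and E. Levina (2020). Overlapping community detection in networks via sparse spectral decomposition. arXiv:2009.10641.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2022). Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Ann. Statist.* 50.

Chin, B., E. Mossel, Y. Sohn and A. S. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

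Gerchinovitz, S., P. Ménard and G. Stoltz (2020). Fano's inequality for random variables. *Statist. Sci.* 35.

Gillis, N. (2014). Successive nonnegative projection algorithm for robust nonnegative blind source separation. *SIAM J. Imaging Sci.* 7.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, S. and J. Fan (2024). Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.* 43.

Jin, J. and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

Jin, J., Z. T. Ke and S. Luo (2024). Mixed membership estimation for social networks. *J. Econometrics* 239.

Ke, Z. T. and J. Wang (2025). Optimal network membership estimation under severe degree heterogeneity. *J. Amer. Statist. Assoc.* 120, 948–962. Statements and numbering are quoted from the preprint arXiv:2204.12087.

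Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

Li, P., S. S. Rangapuram and M. Slawski (2016). Methods for sparse and low-rank recovery under simplex constraints. arXiv:1605.00507.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Mao, X., P. Sarkar and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. *J. Amer. Statist. Assoc.* 116.

McSherry, F. (2001). Spectral partitioning of random graphs. *Proc. FOCS*.

Noskov, F. and M. Panov (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.

Rosenbaum, M. and A. B. Tsybakov (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.* 38.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

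Zhang, Y., E. Levina and J. Zhu (2020). Detecting overlapping communities in networks using spectral methods. *SIAM J. Math. Data Sci.* 2.

## A Auxiliary lemmas on the embedding

Besides the inequalities of Bernstein and Weyl, we use three known results.

**(i)** (Tropp, 2012, Theorem 1.1.) Let $Z$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $r$, with $\lambda_{\min}(\mathbb EZ)\ge m$. Then $\mathbb P(\lambda_{\min}(Z)\le m/2)\le Ke^{-m/(8r)}$.

**(ii)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $Z$ be a symmetric $n\times n$ matrix whose upper-triangular entries are independent, centered and bounded by $r$. Suppose $\max_i\sum_j\mathbb EZ_{ij}^2\le v^2$. Then $\mathbb P(\|Z\|\ge Cv+x)\le ne^{-x^2/(Cr^2)}$ for a universal constant $C$.

**(iii)** (The sin-theta theorem.) Let $L^*$ be symmetric of rank $K$, with smallest nonzero singular value $\lambda$. Let $L$ be symmetric with $\|L-L^*\|\le\lambda/4$. Then the matrix of $K$ leading eigenvectors of $L$ is within $C\|L-L^*\|/\lambda$, in spectral norm, of an orthonormal basis of the range of $L^*$.

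### A.1 Proof of Lemma 4.1

Given $b(i)$, the degree $d_i$ is a sum over $j\ne i$ of independent Bernoulli$(\Omega_{ij}/9)$ variables. Its mean differs from $m_i$ by $\Omega_{ii}/9\le\min\{1,m_i\}$. This gives the moment bound, and Bernstein's inequality gives the first part of (a). In particular, $|d_i-m_i|\le m_i/2+C\log n$. Since $\log n\le c_*N$, we get $\bar d\asymp N$ and $H_{ii}\asymp h_i$.

The matrix $K\sum_{b(i)=b}\theta_i^2\pi_i\pi_i'/h_i$ has mean $G/9$ and is at most $G$. By (4.1), its summands have norm at most $K/(c_0N)\lesssim c_*/\log n$. By (i), its eigenvalues have order one on a likely event. Hence all singular values of $Y_b=H_b^{-1/2}X_b$ have order $K^{-1/2}$.

The matrix with entries $W_{ij}/\sqrt{h_ih_j}$ satisfies (ii) with $r=1/N$ and $v^2\lesssim1/N$. So its norm is $O(N^{-1/2})$ on a likely event. Also $\Omega_{ii}/h_i\le1/N$. Passing to submatrices and using $H_{ii}\asymp h_i$, we obtain
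$$\|L_b-Y_bPY_b'\|\lesssim N^{-1/2}=\sigma\sqrt K\cdot\frac\delta K\le\sqrt{c_*}\,\frac\delta K.$$
The $K$th singular value of $Y_bPY_b'$ has order $|\lambda_K(P)|/K$. Weyl's inequality gives $K|\hat\lambda_K|\asymp|\lambda_K(P)|$, and so $\hat\sigma\asymp\sigma$. This completes (a).

By (iii), the range of $Y_b$ has an orthonormal basis $\Xi_b$ with $\|\hat\Xi_b-\Xi_b\|\le1/4$. Write $\Xi_b=Y_bD_b$, where $\|D_b\|\lesssim\sqrt K$. The matrix $H_b^{-1/2}\Xi_b=H_b^{-1}X_bD_b$ is feasible in Step 2. Its $j$th row has norm at most $C\sqrt K\theta_j/h_j$. Therefore $\|Q_b\|_{2\to\infty}\lesssim\sqrt K/(n\bar\theta)$.

Next, $\Phi_b=(Y_b'\Xi_b)(\Xi_b'H_b^{1/2}Q_b)$, and the second factor is within $1/2$ of $I_K$. So the singular values of $\Phi_b$ have order $K^{-1/2}$, and $\|U_b\|_{2\to\infty}\lesssim\mu$. Finally, $\Theta_b\preceq CH_b/(n\bar\theta)$ and $\|H_b^{1/2}Q_b\|\le5/4$ give $\|U_b'\Theta_bU_b\|\lesssim\mu$. ∎

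### A.2 Proof of Lemma 4.2

Since $A_{bc}=X_bPX_c'+W_{bc}$, the formula for $B_{bc}$ holds with $E_{bc}=U_b'W_{bc}U_c$. Condition on $\mathcal F_0$. For unit vectors $u,v$, the variable $u'E_{bc}v$ is a sum of independent centered terms. By Lemma 4.1(b), its variance and each of its terms are $O(\mu^2)$.

Put $\ell=K+\log n$. Bernstein's inequality on $1/4$-nets gives $\|E_{bc}\|\lesssim\mu\sqrt\ell+\mu^2\ell$ on a likely event. By (4.1),
$$\mu^2\ell=\delta^2\sigma^2K\ell/n\le\delta^2\sigma^2c_*/c_0.$$
Thus $\|E_{bc}\|\le\delta\sigma$ and $\|P^{-1}E_{bc}\|\le\sigma$. Substituting in Step 3 gives
$$M_0=\sqrt{n\bar d/K}\;\Phi_1^{-1}(I_K+P^{-1}E_{01})^{-1},$$
$$M_{b+2}=M_b(I_K+P^{-1}E_{b,b+1})(I_K+P^{-1}E_{b+2,b+1})^{-1}.$$
The first formula shows that the singular values of $M_0$ have order $n\bar\theta$. Applying the second at most eight times gives $\|M_b-M_0\|\lesssim\sigma\|M_0\|$. ∎

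## B Deterministic lemmas

### B.1 Proof of Lemma 4.3

Write $p_i=\hat r_i^{(1)}$, $\eta=1/(128\kappa^3)$ and $\chi_k(x)=e_k'V^{-1}x$. We show by induction that the selected nodes can be matched with distinct communities $k$ so that $w_{j_k}(k)\ge1-15\kappa^2\eta$. Any such node satisfies
$$\|p_{j_k}-v_k\|\le31\kappa^2\eta\le\frac1{4\kappa},\qquad|\chi_l(p_{j_k})-1\{l=k\}|\le16\kappa^2\eta\le\frac18\quad\text{for all }l.\tag{B.1}$$

Let $J$ be the set of communities matched so far, and let $\mathcal H$ be the current convex hull. Let $r_k$ be the residual of $v_k$ after projection on $\mathcal H$. For $k\notin J$, we have $|\chi_k|\le1/8$ on $\mathcal H$. Hence $\|r_k\|\ge7/(8\kappa)$, and $\|r_k-r_l\|\ge3/(4\kappa)$ for all $l\ne k$. For $l\in J$, (B.1) gives $\|r_l\|\le1/(4\kappa)$.

Let $r=\max_k\|r_k\|$, which is at most one because $0\in\mathcal H$. Let $w$ be the weight vector of the next selected node. Comparison with the pure nodes shows that $Vw$ is at distance at least $r-2\eta$ from $\mathcal H$. By convexity of $\mathcal H$, that distance is at most $\|\sum_kw(k)r_k\|$. Therefore
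$$\begin{aligned}4\eta&\ge r^2-\Big\|\sum_kw(k)r_k\Big\|^2\\&=\sum_kw(k)(r^2-\|r_k\|^2)+\frac12\sum_{k,l}w(k)w(l)\|r_k-r_l\|^2\\&\ge\frac9{32\kappa^2}\Big\{\sum_{k\in J}w(k)+\sum_{k\notin J}w(k)(1-w(k))\Big\}\\&\ge\frac9{32\kappa^2}\Big\{1-\max_{k\notin J}w(k)\Big\}.\end{aligned}$$
Since $128/9<15$, this completes the induction.

By (B.1), $p_{j_k}$ is at distance at least $3/(4\kappa)$ from the convex hull of the other selected points. The projection property gives $f_k'(p_{j_k}-p_{j_l})\ge3/(4\kappa)$ for $l\ne k$. Using (B.1) again, we get $f_k'(v_k-v_l)\ge1/(4\kappa)$. ∎

### B.2 Proof of Lemma 4.4

Let $\eta=\|S-I_K\|_{1\to1}\le1/4$. Then $\|S^{-1}\|_{1\to1}\le1+2\eta\le R$, so $u^*=S^{-1}w$ lies in the ball. Put
$$\Delta=\hat u-u^*,\qquad x=S\Delta=S\hat u-w,\qquad Z_t=[\zeta_{t1},\dots,\zeta_{tK}].$$
We have $\|\hat u\|_1\le2$ and $\|\Delta\|_1\le\min\{4,2\|x\|_1\}$. Also
$$\hat V_t\Delta=Vx+Z_t\Delta,\qquad\hat V_t\hat u-\hat r^{(t)}=Vx+Z_t\hat u-\zeta_{t0}.$$
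Condition (2.1) at $u=u^*$ reads
$$\langle\hat V_3\Delta,\hat V_4\hat u-\hat r^{(4)}\rangle+\langle\hat V_3\hat u-\hat r^{(3)},\hat V_4\Delta\rangle\le1/n.$$
Expanding both products gives
$$2\|Vx\|^2\le1/n+14\max_{t,k}|x'V'\zeta_{tk}|+12\beta\|x\|_1.$$

For any vector $\zeta$, the entries outside the $s$ largest are at most $\|\zeta\|_{(s)}/\sqrt s$ in magnitude. So $|x'\zeta|\le\|\zeta\|_{(s)}(\|x\|+\|x\|_1/\sqrt s)$. Since $\|Vx\|\gtrsim\|x\|$, it follows that
$$s\|x\|^2\lesssim s/n+s\alpha^2+(\sqrt s\,\alpha+s\beta)\|x\|_1.\tag{B.2}$$

Let $J$ index the $s$ largest entries of $w$. The triangle inequality gives
$$\|w+x\|_1\ge1-2\rho_s(w)+\|x\|_1-2\|x_J\|_1.$$
On the other hand, $\|w+x\|_1=\|S\hat u\|_1\le(1+\eta)R\le1+2(R-1)$. Therefore
$$\|x\|_1\le2\sqrt s\,\|x\|+2\rho_s(w)+2(R-1).$$
Insert (B.2), and absorb the term involving $\|x\|_1^{1/2}$ into the left side. This yields
$$\|x\|_1\lesssim\rho_s(w)+(R-1)+\sqrt{s/n}+\sqrt s\,\alpha+s\beta.$$
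Finally, $\|\hat u-w\|_1\le\|x\|_1+\eta\|\hat u\|_1\le\|x\|_1+(R-1)$. ∎
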